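# Refuting Learning and the Level of a Language

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study limit-refuting learning from texts of positive sentences, a model due to Merkle and Stephan. Define the *level* of a logical language as the least k such that all its countable axiomatizable classes can be limit-refuting learned from Π_k-texts. Successor is known to have level 1, order level 2, and Presburger's arithmetic level ∞. We ask which levels occur, and where between successor and addition the level jumps.

The first part of the paper proves a trichotomy for all extensions of successor by relations definable in Presburger's arithmetic. The level is 1 if the relations are definable from successor and congruences. It is 2 if this fails but they are definable from order and congruences. Otherwise it is ∞, and even the text of all positive sentences is insufficient. The same failure occurs in every language that defines a strictly increasing function other than an eventual translation.

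The second part shows that the gap disappears outside Presburger's arithmetic. Order with a predicate for the squares, the powers of two, the factorials or the Fibonacci numbers has level exactly 3, and every positive integer is the level of some language.

*Key words:* Refuting learning; Inductive inference; Axiomatizable classes; Quantifier alternation; Presburger's arithmetic.

## 1 Introduction

In Gold's model [6], a learner reads an enumeration of a set and has to converge to a description of it. Nothing is required on sets outside the class to be learned. Minicozzi's reliable learners [13] must diverge on the sets they fail to learn, and the refuting learners of Mukouchi and Arikawa [15] must announce their failure. Merkle and Stephan [11] introduced limit-refuting learners, which make this announcement in the limit. From ordinary texts, all three types learn only finite sets.

Merkle and Stephan therefore considered Π_k-texts, which list the positive Π_k-sentences true of a set. They studied countable classes that are axiomatized by a sentence in the language of the text. With successor, Π_1-texts suffice for all such classes. With order, Π_2-texts suffice and Π_1-texts do not. With addition, no fixed k suffices.

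These results attach a number to each of three languages, and we call it the level. Is there a language of level 3? Which languages between order and addition have finite level? We prove the following.

- Any strictly increasing function f with f(x) − x unbounded makes the level infinite, however slowly f(x) − x grows (Theorem 3.1).
- Between successor and Presburger's arithmetic the only levels are 1, 2 and ∞, and each is characterized by a definability condition. Reliable learning breaks down at the same point as limit-refuting learning (Theorem 4.3).
- Order with the set of squares has level exactly 3, as does order with many other sparse sets (Theorem 5.3). Every finite level k ≥ 1 occurs (Theorem 5.5).

Other work on logic and learning from positive data, such as [2,10], relates the learnability of a class to the sentences that describe or distinguish its members. To our knowledge, the level has been determined only for the languages in [11].

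Several of our tools come from the study of decidable theories. Thomas [17], following Elgot and Rabin [4], proved that the functions of Theorem 3.1 make the monadic second order theory of successor undecidable. We need a coding that is first order, uses one predicate, has a unique auxiliary labelling and preserves inclusion. Milchior [12] proved an undecidability theorem for order together with any non-regular Presburger relation, by extracting an increasing function from the relation. Theorem 4.1 extracts such a function without using the order. The sparse sets in Section 5 are of the kind treated by the contraction method of Elgot and Rabin [4].

**Notation.** A *set* is a subset of ℕ and a *class* is a collection of sets. We write [A] for the class of finite variants of A, and [x, y) for {x, …, y − 1}. MSO stands for monadic second order logic.

## 2 The Level of a Language

The language 𝒮 consists of equality, all numerals, the successor s and a unary predicate P. A *language* is 𝒮 together with finitely many relation or function symbols, each with a fixed interpretation over ℕ. We let 𝒪 = 𝒮 ∪ {<}.

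A sentence is *true in* a set X if it holds when P is interpreted by X. A class is *ℒ-axiomatizable* if it consists of the sets in which some ℒ-sentence is true. A relation is *definable* if it is defined by a first order formula without P.

A formula is *positive* if it is built with ∧, ∨, ∀, ∃ from atoms Pt and from atoms and negated atoms without P. In [11] no negations are admitted at all. For order and for addition the two conventions are equivalent. For 𝒮 ours only adds sentences that a learner can ignore. Quantifier blocks may be empty, so Σ_k-formulae count as Π_{k+1}-formulae.

**Definition 2.1.** [11] A *Π_k-ℒ-text* for X is an enumeration, with pauses allowed, of the positive Π_k-ℒ-sentences true in X. A *full ℒ-text* enumerates all positive ℒ-sentences true in X.

A *learner* is a computable map from finite sequences of data to ℕ ∪ {?}. It *learns* X if it converges to an index for X on every text for X. It is *limit-refuting* if it converges to ? on all texts for the sets it does not learn. It is *reliable* if it diverges on all these texts.

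**Definition 2.2.** The *level* lev(ℒ) is the least k such that every countable ℒ-axiomatizable class is learned by some limit-refuting learner from Π_k-ℒ-texts. If there is no such k, the level is ∞.

We admit any indexing in which an index denotes at most one set. All learners constructed below output programs for characteristic functions. The lower bounds in Theorems 3.1, 4.3 and 5.3 hold for every indexing and also for non-computable learners.

**Fact 2.3.** [11, Theorems 7.2, 6.3, 6.4 and Remarks 3.5, 3.7]

(a) Countable 𝒮-axiomatizable classes are limit-refuting learnable from Π_1-𝒮-texts.

(b) Countable 𝒪-axiomatizable classes are limit-refuting learnable from Π_2-𝒪-texts and reliably learnable from Π_1-𝒪-texts.

(c) For each kind of text, the limit-refuting learnable classes are reliably learnable and are closed under finite unions.

We will often pass from one kind of text to another. If the sentences of a first kind translate effectively into equivalent sentences of a second kind, then a text of the second kind yields a text of the first: output a sentence once its translation has appeared.

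**Remark 2.4.** Fix one of the kinds of text in Definition 2.1. There are sentences of this kind as follows.

(a) If 𝒞 is limit-refuting learnable, then for every set X some sentence is true in X and false in all proper subsets of X that belong to 𝒞.

(b) If a reliable or limit-refuting learner learns X, then some sentence is true in X and false in all proper subsets of X.

In both cases the learner M converges on all texts for X. By the argument of Blum and Blum [3], there is a sequence σ of sentences true in X such that no further such sentences change the output M(σ). This output is ? or an index for X. Let φ be the conjunction of the sentences in σ, and suppose that φ is true in a proper subset Y of X. Then σ extends to a text for Y, and by positivity all sentences in this text are true in X. So M converges on it to M(σ), which is not an index for Y. In (a) this gives Y ∉ 𝒞, and in (b) it is a contradiction.

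**Remark 2.5.** No language has level 0. This follows from Remark 2.4(b) with X = ℕ, since a quantifier-free sentence true in ℕ is true in a finite set.

Moreover, in no language is the class of finite sets limit-refuting learnable from Π_1-texts. For 𝒪 this is [11, Theorem 6.5]. In general, list the positive Π_1-sentences as φ_0, φ_1, … and choose X = {x_0 < x_1 < …} as follows. If φ_j is false in {x_0, …, x_{j−1}}, a counterexample inspects P at only finitely many places, and we choose x_j above them. Then φ_j is false in X. So every φ_j true in X is true in a finite subset of X, and Remark 2.4(a) applies.

The order with finitely many unary predicates can be viewed as an infinite word. We use the following standard results.

**Fact 2.6.**

(a) For each r there are finitely many MSO types of words of quantifier rank r. The type of a finite or infinite concatenation depends only on the types of the factors [19].

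(b) For each first order sentence there is N such that its truth value is unchanged when any number of disjoint factors v^i are replaced by v^j, where i, j ≥ N.

(c) If an MSO formula ψ(X) has a solution in an infinite word, then it has a solution that is MSO definable in this word. This follows from uniformization over (ℕ, <), see [9].

**Remark 2.7.** A countable class that is MSO definable in an infinite word is covered by finitely many classes [A], where each A is MSO definable in this word.

The argument is known from work on cardinality quantifiers [1,8]. Let the defining formula have rank r, and suppose that we can choose more members, any two with infinite difference, than there are types of rank r. By Ramsey's theorem there are y_0 < y_1 < … such that, for each chosen member, all factors [y_i, y_{i+1}) have one type. Two members have the same type, and they differ in infinitely many factors. Exchanging arbitrary sets of these factors gives uncountably many members, a contradiction. So the class meets only finitely many classes [A]. Now pick a definable member A by Fact 2.6(c), remove [A], and repeat.

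## 3 Learning with an Increasing Function

If f is strictly increasing, then f(x) − x is non-decreasing. If it is bounded, then f is eventually a translation and is definable in 𝒮. The following theorem covers all other cases, for example 2x, ⌊1.001x⌋ and x + ⌊log(x + 1)⌋.

**Theorem 3.1.** *Let ℒ define a strictly increasing function f such that f(x) − x is unbounded.*

(a) *Some countable ℒ-axiomatizable class of f-computable sets is not limit-refuting learnable from full ℒ-texts. In particular, lev(ℒ) = ∞.*

(b) *If all symbols of ℒ have arithmetical interpretations, then some countable ℒ-axiomatizable class is not reliably learnable from full ℒ-texts. If in addition ℒ defines the order, the class can be chosen to have one member.*

**Proof.** Replacing f by f + 1, we may assume f(x) > x. The intervals I_n = [f^n(0), f^{n+1}(0)) partition ℕ, their lengths tend to infinity, and f maps I_n into I_{n+1}. For a number t to be fixed later, let

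m = 2t + 3, g = f^m, J_n = I_{mn}, Z = J_0 ∪ J_1 ∪ ….

We call the J_n *rows*. The *code* of t subsets X_1, …, X_t of Z, its *tracks*, is the set

Z ∪ f(Z) ∪ f³(X_1) ∪ f⁵(X_2) ∪ … ∪ f^{2t+1}(X_t).

Enlarging a track enlarges the code.

*Claim 1. The class of codes is axiomatizable, and Z and the tracks are first order definable from the code.*

A code meets only intervals I_n with n ≡ 0, 1, 3, …, 2t + 1 modulo m. The only consecutive residues in this list are 0 and 1. Hence Px ∧ Pf(x) defines Z, and X_j consists of the x ∈ Z with Pf^{2j+1}(x).

For n ≥ m the first element of I_n lies in the range of g. So Z satisfies the following conditions, and by induction it is the only set that does.

- Z ∩ [0, g(0)) = I_0.
- g(x) ∈ Z iff x ∈ Z.
- If y > g(0) is not in the range of g, then y ∈ Z iff y − 1 ∈ Z.

The axiom says that the set defined by Px ∧ Pf(x) satisfies these conditions, and that every element of P has the form f^i(x) with x in this set and i ∈ {0, 1, 3, …, 2t + 1}. This proves Claim 1.

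Next let ≺ be a computable linear order on ℕ. We use a deterministic Turing machine with one finite tape, which besides ordinary steps can insert a cell next to its head. A cell may be declared a *star* when it is inserted, and it then remains a star whatever is written on it. Cells are never deleted.

The machine starts with one ordinary cell and inserts stars number 0, 1, 2, … in turn, so that their order from left to right is ≺. To place star n, it computes how many a < n satisfy a ≺ n and counts off that many stars.

We draw the computation on the rows. Row J_0 carries the initial configuration, padded with a filler symbol. To obtain the next row, copy the present one along g, put fillers in the remaining positions, and perform one step, ignoring the fillers. If the step inserts a cell, delete the leftmost filler to preserve the length. If no filler is available, the machine waits. Since the row lengths tend to infinity, it never waits forever.

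After the copying, each old cell moves by at most one position. We record in the label of each cell its displacement, or the fact that it is new.

*Claim 2. After finitely many further labels are added, this labelling of Z is f-computable and is the unique solution of a first order condition.*

A deterministic finite automaton that reads the copied word and the new word in parallel can check that the latter is correct. Add its state to the label at every position outside J_0. The condition prescribes the labels on J_0, requires acceptance at the end of each later row, and relates the label at y to those at y − 1 and g^{−1}(y), as far as these positions exist in Z. The ends of the rows are definable from Z and s. Uniqueness follows by induction on the rows. This proves Claim 2.

The set of labels does not depend on t. Choose t so that the labels fit on t − 2 tracks. For an initial segment D of ≺, let Y_D contain in each row the positions to the left of the first star outside D, or the whole row if there is no such star. If D ⊊ D′, then Y_D ⊊ Y_{D′}.

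*Claim 3. The sets Y_D are exactly the solutions Y ⊆ Z of a first order condition.*

We require the following.

1. Within a row, y + 1 ∈ Y implies y ∈ Y.
2. A position without a star is in Y if it is first in its row or its left neighbour is in Y.
3. A position x with a star is in Y iff the position of the same star in the next row is in Y.

The latter position is the unique g(x) + d, with d ∈ {−1, 0, 1}, whose label shows displacement d. So the conditions are first order, and every Y_D satisfies them. Conversely, by 3 a solution determines a set D of stars, by 1 this set is an initial segment, and by 1 and 2 the solution is Y_D. This proves Claim 3.

Let A(D, D′) be the code that carries the labelling and has Y_D and Y_{D′} on its last two tracks. The class of all these sets is axiomatizable.

*Proof of (a).* Let ≺ be a copy of the rationals, and identify the stars with rationals. Require in addition that Y_D ⊆ Y_{D′} and that exactly one position of Y_{D′} ∖ Y_D carries a new star. This axiomatizes the class of the f-computable sets

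C_a = A({b : b < a}, {b : b ≤ a}), a ∈ ℚ,

and a < b implies C_a ⊊ C_b. For each positive sentence φ let θ_φ ∈ [−∞, ∞] be the infimum of the a such that φ is true in C_a. Choose a real ξ different from these countably many values, and let X be the union of the C_a with a < ξ.

If φ is true in X, then it is true in all C_a with a > ξ. Hence θ_φ < ξ, and φ is true in some C_a ⊊ X. By Remark 2.4(a) the class is not limit-refuting learnable.

*Proof of (b).* There is a computable tree of finite sequences of numbers that has exactly one infinite path h, where h is not arithmetical [7]. Let ≺ be its Kleene–Brouwer order, in which a node precedes its proper prefixes and the nodes to its right. Let D* be the set of nodes to the left of h. This set computes h, because h(n) is the least y such that h(0)…h(n − 1)y is a node outside D*. So D* is not arithmetical.

Every infinite ≺-descending sequence converges to a path, hence to h. It follows that D* is the only initial segment whose complement is non-empty and has no least element. The other initial segments are the whole tree and the sets D_a = {b : b ≺ a}. Thus the axiomatizable class of all sets A(D, D) is countable.

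Let φ be positive and true in A(D*, D*). The set of all a such that φ is false in A(D_a, D_a) is arithmetical, and by positivity it is contained in D*. So it omits some a ∈ D*. Then φ is true in the proper subset A(D_a, D_a) of A(D*, D*). By Remark 2.4(b), no reliable learner learns A(D*, D*).

Finally, D = D* iff there are infinitely many rows in which the first position outside Y_D carries a new star. This can be expressed when the order is definable. ∎

## 4 Learning in Languages Below Presburger's Arithmetic

By *congruences* we mean the unary predicates x ≡ 0 (mod m). A relation is *regular* if it is definable from order and congruences, and *local* if it is definable from successor and congruences. Functions are identified with their graphs. Both structures admit quantifier elimination with successor and numerals. In particular, the order is not local.

Sort the numbers 0, x_1, …, x_r and call the r differences between neighbours the *gaps* of the tuple x. The tuple is *c-spread* if all gaps are at least c. By quantifier elimination, for each regular relation there are c, M ≥ 1 such that

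(1) membership does not change when a gap of size at least c is increased by M.

A relation definable in Presburger's arithmetic is a Boolean combination of linear inequalities and of congruence conditions modulo some M, which we call a *modulus* for it. It is also a finite union of sets a + ℕu_1 + … + ℕu_j [5].

The trichotomy rests on two results about definability. The first is proved by studying sections and local periods, in the tradition of Muchnik [14] and Milchior [12].

**Theorem 4.1.** *Let all symbols of ℒ be definable in Presburger's arithmetic, and let one of them be non-regular. Then ℒ defines a strictly increasing function f with f(x) = αx + O(1) for some α > 1.*

**Proof.** Let R ⊆ ℕ^r be a non-regular ℒ-definable relation of least arity. Then r ≥ 2, since unary Presburger relations are regular.

A *wall* is a hyperplane x_i = d or x_i = x_j + d, with d an integer. A relation is *negligible* if finitely many walls cover it, or equivalently, if for some c it contains no c-spread tuple. Its *dimension* is the least d such that finitely many affine subspaces of dimension d cover it. For v ∈ ℕ^r let ∂_v D be the set of x ∈ ℕ^r such that exactly one of x and x + v is in D.

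We make three observations about ℒ-definable relations D ⊆ ℕ^r.

(i) If D is negligible, it is regular. Indeed, its part on a wall is determined by a definable relation of arity r − 1.

(ii) If D has dimension less than r − 1, it is negligible. Its projection to the first r − 1 coordinates is regular and has dimension less than r − 1. By (1), a non-negligible regular relation has full dimension. So the projection is negligible, and hence so is D.

(iii) If M is a modulus for D and v ∈ Mℕ^r, then ∂_v D is covered by finitely many hyperplanes μ(x) = b with μ(v) ≠ 0. Indeed, one of the inequalities describing D must change its truth value between x and x + v.

*Claim 1. Some non-negligible definable D ⊆ ℕ^r is covered by finitely many hyperplanes, none of which is a wall.*

Let M be a modulus for R, and let e_1, …, e_r be the unit vectors. Suppose that for some c none of the relations ∂_{Me_i}R contains a c-spread tuple. Take two c-spread tuples with the same ordering of coordinates and the same residues modulo M. Each can be raised to their coordinatewise maximum by steps Me_i through c-spread tuples, treating the largest coordinate first. So both are in R or neither is. Thus the c-spread part of R is regular. The rest is regular by (i), a contradiction.

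Hence some ∂_{Me_i}R is non-negligible. Cover it according to (iii), and remove from it those hyperplanes of the cover that are walls.

*Claim 2. Some non-zero integer linear form λ is bounded on a non-negligible definable relation E ⊆ ℕ^r.*

Let V_1, …, V_t be the hyperplanes covering D in Claim 1. By (ii), D has dimension r − 1. So it contains a set a + U, where U = ℕu_1 + … + ℕu_{r−1} and the u_i are linearly independent. The affine hull of a + U is one of the V_j. Let it be given by λ(x) = b. As it is not a wall, a + U is non-negligible.

Let B consist of the points nu_1 + n²u_2 + … + n^{r−1}u_{r−1} for 0 ≤ n ≤ t(r − 1). Any r of them are affinely independent. Put

E = {x ∈ ℕ^r : x + B ⊆ D}.

This relation is definable and contains a + U. If x ∈ E, then some V_j contains r points of x + B. This V_j must be the hyperplane on which λ has the value λ(x). So λ takes finitely many values on E.

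*Claim 3. There are α > 1 and a definable binary relation F such that F(y, z) implies z = αy + O(1), and the domain of F contains all multiples of some p ≥ 1.*

For some ordering of the coordinates, say x_1 < … < x_r, the relation E contains c-spread tuples with this ordering for every c. Write

λ(x) = a_1x_1 + a_2(x_2 − x_1) + … + a_r(x_r − x_{r−1}).

Since λ is non-zero and bounded on E, there are i < j with a_i a_j < 0. Let v(y, z) be the vector with entries 0 in the coordinates below i, entries y in the coordinates i, …, j − 1, and entries z in the others.

For a modulus M′ of E let p = M′|a_j|, q = p + M′|a_i| and v = v(p, q). Then λ(v) = 0, so λ is bounded on ∂_v E. By (iii), ∂_v E has dimension less than r − 1, and by (ii) it is negligible. Adding v decreases no gap of an increasing tuple. So if x ∈ E is increasing and sufficiently spread, then x + nv ∈ E for all n.

Fix such an x and let F(y, z) say that x + v(y, z) ∈ E. Then F(np, nq) holds for all n, and a_i y + a_j(z − y) is bounded on F. This proves the claim with α = q/p.

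Now let

f(x) = max {z + (x − y) : y ≤ x and F(y, z)}.

Then f(x + 1) ≥ f(x) + 1. Each candidate equals αx − (α − 1)(x − y) + O(1), and there is a candidate with x − y < p. Hence f(x) = αx + O(1), and the maximum is attained with x − y below a constant. The candidates obeying this bound form a set of bounded diameter that is definable from x using F and s. The maximum of such a set is definable using s. ∎

**Theorem 4.2.** *Let R be a regular symbol of ℒ. Then the order is definable in ℒ without quantifiers, or there is m such that the congruence modulo m is definable in ℒ without quantifiers and R is definable from s and this congruence.*

**Proof.** Take c and M as in (1). Consider the sets defined by substituting numerals and terms s^d x for the arguments of R. All have eventual period M. Let m be the least common multiple of their least eventual periods.

If a set has least eventual period p, then its values at x, …, x + p − 1 determine the residue of any large x modulo p. Small x can be treated with numerals. So the residue classes modulo m are definable without quantifiers.

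Fix an ordering of the coordinates and all gaps but one. As a function of the remaining gap, membership in R is a shift of one of the sets just considered. It has eventual period m, and it has period M from c on. Hence it has period m from c on. Thus (1) holds with m in place of M.

Now let ψ(x, y) arise from R by substituting numerals and terms s^d x and s^d y. If x, y and |x − y| are large, the value of ψ depends only on the residues of x and y modulo m and on whether x < y.

Suppose that for some ψ and some pair of residues it does depend on whether x < y. Then we can compare large and distant numbers by shifting each by less than m into the appropriate residue class and evaluating ψ. The remaining pairs are covered by finitely many equations. This defines the order without quantifiers.

Otherwise, cut a tuple at its gaps of size at least c into clusters K_0 < K_1 < … < K_j, where K_0 contains 0. By (1), membership in R depends only on K_0 and on the shapes, residues and order of the other clusters. For 1 ≤ i < j, describe K_0, …, K_{i−1} by numerals, K_i by terms in x, and the higher clusters by terms in y. Since the resulting ψ does not depend on the order, K_i can be moved to the top, keeping its residue. Such moves generate all permutations of K_1, …, K_j.

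So membership depends only on the residues modulo m and on which of the equations x_a = d and x_a = x_b + d with d < c hold. ∎

**Theorem 4.3.** *Let all symbols of ℒ be definable in Presburger's arithmetic.*

(a) *If all of them are local, then lev(ℒ) = 1.*

(b) *If all are regular but not all are local, then lev(ℒ) = 2.*

(c) *Otherwise lev(ℒ) = ∞, and some countable axiomatizable class of computable sets is not limit-refuting learnable from full ℒ-texts.*

*In cases (a) and (b), every countable axiomatizable class is reliably learnable from Π_1-ℒ-texts. In case (c), some such class is not reliably learnable from full ℒ-texts.*

**Proof.** The assertions on case (c) follow from Theorems 4.1 and 3.1.

In case (b), Theorem 4.2 shows that the order is definable without quantifiers. So the class of finite sets is axiomatizable, and the level is at least 2 by Remark 2.5.

For the upper bounds, note that any countable axiomatizable class is MSO definable in (ℕ, <), where all MSO definable sets are ultimately periodic. By Remark 2.7 it is contained, for some n, in the class of all sets with eventual period n. The latter class is countable and 𝒪-axiomatizable. Since Π_k-ℒ-texts yield Π_k-𝒪-texts, Fact 2.3(b) gives both upper bounds.

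In case (a) the order is not definable. By Theorem 4.2 there is a single congruence, say modulo m, that is definable without quantifiers and that together with s defines all symbols. Given a set A, cut its characteristic sequence into blocks a_0…a_{m−1}. Obtain A^# by replacing each block with

110 a_0 0 a_1 0 … a_{m−1} 0,

a word of length n = 2m + 3. The new blocks start exactly at the occurrences of 11. So the sets of the form A^# are 𝒮-axiomatizable, and A, with its successor and congruence, is uniformly interpreted in A^#. For each countable ℒ-axiomatizable class 𝒞, the class {A^# : A ∈ 𝒞} is therefore countable and 𝒮-axiomatizable.

Conversely, represent the position nt + i of A^#, where i < n, by the pair (mt, i). A universal quantifier becomes a conjunction of n universal quantifiers over the multiples of m. An equation becomes an equation or a truth value, and an atom containing P becomes an atom containing P or a truth value. Thus positive Π_1-𝒮-sentences about A^# translate into positive Π_1-ℒ-sentences about A.

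We can therefore run the learner of Fact 2.3(a) on a text for A^# and decode its hypotheses. Remark 2.5 and Fact 2.3(c) complete the proof. ∎

## 5 Learning with Order and Unary Predicates

We now show that the gap between 2 and ∞ is peculiar to Presburger's arithmetic. The examples are words with a nested block structure, for which we first prove a common upper bound.

**Definition 5.1.** *Schemes* are built from letters by concatenation UU′ and star U*. The word U(e) is obtained by reading every star as the exponent e. A sequence e_0, e_1, … is *admissible* if it is computable, tends to infinity and is ultimately periodic modulo every m. A *nested word* is a word

w = T(e_0) T(e_1) T(e_2) …

with T a scheme and (e_n) admissible. For each occurrence U of a subscheme of T, the *U-blocks* are the intervals occupied by the corresponding copies of U(e_n).

The language 𝒪_w extends 𝒪 by a predicate for each letter of w. The language 𝒪_w^+ also has, for each U, the relation "[x, y) is a U-block".

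**Theorem 5.2.** *For every nested word w, every countable 𝒪_w-axiomatizable class is limit-refuting learnable from Π_3-𝒪_w^+-texts.*

**Proof.** For a parameter c ≥ 1 we define *patterns*, which describe a set X on a block. We consider only blocks within the T-blocks from some number b_0 on, where e_n ≥ 3c for all n ≥ b_0.

- A pattern for a letter is a bit, the value of X at that position.
- A pattern for UU′ is a pair of patterns for the two parts.
- A pattern for U* is a triple (α, σ, β) of c-tuples of patterns for U. A block made of e many U-blocks has this pattern if their patterns are α, then the first e − 2c terms of σσσ…, and then β.

A block has at most one pattern. The patterns for a given scheme are bit vectors of a fixed length, which we order coordinatewise. Let 𝒟_c be the class of sets in which almost all T-blocks have a pattern and these patterns have eventual period c. This class is closed under finite variants, and 𝒟_c ⊆ 𝒟_{c′} when c divides c′.

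*Claim 1. Every countable 𝒪_w-axiomatizable class is contained in some 𝒟_c.*

By Remark 2.7 it suffices to consider one MSO definable set A. Whether x ∈ A depends only on the type, of some fixed rank, of w with the position x marked. Choose c such that v^c and v^{2c} have the same type for all finite words v.

For e ≥ c the type of U(e) depends only on e modulo c. Hence the type of T(e_n) is ultimately periodic in n, and so are the types of the parts of w before and after the n-th T-block. Let c′ be a multiple of c that is an eventual period of these sequences and of e_n modulo c.

A position in the n-th T-block is given by an occurrence of a letter in T and, for each star above it, a number i < e_n of preceding copies. For large n, the type of the marked word depends only on this occurrence, on n modulo c′, and on the values

i mod c, min(i, c), min(e_n − 1 − i, c)

for each of these stars. Thus A ∈ 𝒟_{c′}.

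*Claim 2. Fix c. For each pattern τ for U there are a positive Π_1-formula cov_τ(x, y) and a positive Σ_2-formula exc_τ(x, y) such that the following holds for every set X and every U-block [x, y).*

(i) *The block has pattern τ iff it satisfies cov_τ and does not satisfy exc_τ.*

(ii) *If the block has pattern τ′ and satisfies cov_τ, then τ ≤ τ′.*

The names stand for covering and exceeding. For the bit 1 the two formulae are Px and "false". For the bit 0 they are "true" and Px. For a concatenation, take the conjunction of the two formulae cov and the disjunction of the two formulae exc.

Suppose that the claim holds for U. A *window* consists of c consecutive U-blocks. For a c-tuple σ of patterns, define two formulae about a window.

- Cov_σ says that for some rotation ρ of σ, the i-th block satisfies cov_{ρ_i} for every i.
- Exc_σ says that for some rotation ρ of σ, the i-th block satisfies cov_{ρ_i} for every i, and satisfies exc_{ρ_i} for some i.

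Then we have

(2) a window satisfies Cov_σ and not Exc_σ iff the patterns of its blocks form a rotation of σ.

The forward direction follows from (i). Conversely, let the patterns form a rotation ρ′. Then Cov_σ holds by (i). Any rotation ρ witnessing Cov_σ satisfies ρ ≤ ρ′ by (ii). Both contain the same number of ones, so ρ = ρ′. Hence Exc_σ fails by (i).

If two windows that differ by a shift of one block both show a rotation of σ, then the entering block has the same pattern as the leaving one. So along a run of such windows the patterns have period c.

For a pattern (α, σ, β) for U*, call a window *inner* if it avoids the first c and the last c blocks. Let cov say that the first 2c and the last c blocks satisfy the formulae cov prescribed by ασ and β, and that all inner windows satisfy Cov_σ. Let exc say that one of those 3c blocks satisfies its formula exc, or that some inner window satisfies Exc_σ. Then (i) follows from (2), and (ii) follows by inspecting the 3c blocks.

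In all cases the endpoints of the sub-blocks are described without quantifiers in 𝒪_w^+. We quantify them universally in cov and existentially in exc. This gives the stated complexities and proves Claim 2.

The class 𝒟_c is the union of finitely many classes 𝒟_σ, where 𝒟_σ contains the sets in which almost all windows of T-blocks show a rotation of σ. By Fact 2.3(c) it suffices to learn 𝒟_σ. We use the following positive sentences about windows of T-blocks.

- Φ_b: every window that starts at or after block b satisfies Cov_σ.
- Θ_n: the window that starts at block n satisfies Exc_σ.
- Ψ: beyond every number there is a window that satisfies Exc_σ.

They are Π_1, Σ_2 and Π_3, respectively.

*Algorithm.* A number b ≥ b_0 qualifies if Φ_b has appeared and no Θ_n with n ≥ b has appeared. If Ψ has appeared or no number qualifies, output ?.

Otherwise take the least qualifying b. Let F consist of the numbers up to the end of window b that the data have shown to be in P. If this window shows a rotation of σ in F, output an index for the set that begins with F and continues these patterns with period c. If not, output ?.

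*Verification.* Let the text be for X. If Ψ is true or all Φ_b are false, then X ∉ 𝒟_σ by (2), and the learner converges to ?.

Otherwise almost all Φ_b are true and almost all Θ_n are false. The chosen number converges to the least b ≥ b_0 such that Φ_b is true and all Θ_n with n ≥ b are false. By (2), all windows from b on show a rotation of σ. So the learner converges to an index for X. ∎

**Theorem 5.3.** *Let W = {w_0 < w_1 < …} be a set whose sequence of differences w_{n+1} − w_n is admissible. Then 𝒪 ∪ {W} has level exactly 3. This applies to the squares, the powers of two, the factorials and the Fibonacci numbers.*

**Proof.** We may assume w_0 = 0. The characteristic sequence of W is then a nested word with scheme T = 10*.

*Learnability from Π_3-texts.* Inside a T-block [x, y), the 0*-block is [x + 1, y), and its sub-blocks are single positions. So the formulae cov and exc for T need no block relations. Being a T-block is a Π_1-property in 𝒪 ∪ {W}. If we substitute its definition, then Φ_b becomes Π_2, while Θ_n remains Σ_2 and Ψ remains Π_3. Hence the learner of Theorem 5.2 works in this language.

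*Non-learnability from Π_2-texts.* Let 𝒞 contain the sets Y such that, for almost all x, we have Y(x) ≠ Y(x + 1) iff x + 1 ∈ W. This class is countable and axiomatizable. It contains [A], where A is the union of the T-blocks with even numbers.

Obtain X from A by adding a midpoint of each block with number 2j² + 1. By Remark 2.4(a), it suffices to show that each positive Π_2-sentence φ true in X is true in a set obtained from A by adding finitely many of these points.

Write φ as ∀x̄ ∃ȳ ψ with q existential variables. Let d ≥ 1 bound the values of its ground terms and the number of successor symbols in its terms. We view the structures as words whose letters record W and P. Let v consist of a block contained in P followed by a block disjoint from P. Both are chosen long compared with qd and with the bound in Fact 2.6(b). Let u be v with a midpoint of the second block added to P.

Take j large, and let p be the word of X up to the end of block 2j² + 1. By Fact 2.6(b), φ is true in p(v^N u)^ω for every large N. By the same fact, its truth value in pv^ω equals its truth value in the set that has only the added points within p. So we have to show that φ is true in pv^ω.

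Fix values for x̄, and let z_0 be the maximum of these values, d and |p|. Choose N so large that the first u in p(v^N u)^ω begins after z_0 + (q + 1)d. Take witnesses ȳ in this word, and cut the values of x̄ and ȳ into clusters at the gaps larger than d.

A cluster with an element at most z_0 inspects only positions where the two words agree. We leave these clusters in place. Every other cluster consists of witnesses and inspects an interval of at most qd + 1 positions beyond p. This interval has a copy in v^ω with the same values of W and at least the same elements of P. If it contains no added midpoint, this is clear. If it contains one, then it does not meet W, and we take a copy inside a block contained in P.

Such copies occur arbitrarily far to the right. Move the clusters there, in their original order and far apart. All atoms without P keep their truth values, and all true atoms containing P remain true. As ψ is positive, we have found witnesses in pv^ω. ∎

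To reach higher levels we use the games that separate the quantifier alternation hierarchy on words.

**Fact 5.4.** ([18]; see [16, Section 4]) *Fix r and consider words with order and letters only. Write u ≲_i v if Duplicator wins the r-round Ehrenfeucht–Fraïssé game in which Spoiler starts on u and may change sides at most i − 1 times, possibly before his first move. Then every Σ_i-sentence with at most r quantifiers that is true in u is true in v.*

*The relation ≲_i is compatible with finite and infinite concatenation, and u ≲_{i+1} v implies v ≲_i u. Moreover, u ≲_i v implies v^e ≲_{i+1} v^e u v^e for all e ≥ 2^{r+1}.*

**Theorem 5.5.** *Every integer k ≥ 1 is the level of some language.*

**Proof.** The languages 𝒮 and 𝒪 have levels 1 and 2, so let k ≥ 3. With letters a, b, #_1, #_2, …, define schemes

G_0 = a, H_0 = b, G_{i+1} = #_{i+1} G_i* H_i G_i*, H_{i+1} = #_{i+1} G_i*.

Let j = k + 3, and let w be the nested word with T = G_{j+1} and e_n = (n + 2)!.

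*Claim 1. All block relations are definable in 𝒪_w.*

For i ≥ 1, a block of kind G_i or H_i extends from a letter #_i up to the next letter #_{i′} with i′ ≥ i. It is of kind G_i iff it contains a block of kind H_{i−1}. So the kinds are definable by induction on i.

The occurrence in T to which a block belongs is determined by whether, in each enclosing block of kind G, it lies before, within or after the immediate sub-block of kind H. The blocks of the remaining subschemes have their endpoints at or next to the endpoints of these blocks.

*Claim 2. lev(𝒪_w) > k.*

Let A be the set of first positions of the H_j-blocks. It has one element in each T-block. By Claim 1, the class [A] is axiomatizable. A *move* in the n-th T-block replaces this element with the first position of G_j-block number e_n/2 in that T-block. We show:

(3) For each Π_k-𝒪_w-sentence there is n_0 such that, on the sets obtained from A by moves, its truth value does not depend on the moves in blocks beyond n_0.

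Eliminating successor and numerals gives an equivalent Π_{k+2}-sentence with order and letters only, say with r quantifiers. For large e, let G_i′ and H_i′ be the words G_i(e) and H_i(e) without their first letters. We have H_1′ ≲_1 G_1′, since the former is a subword of the latter. By Fact 5.4 and induction, H_i′ ≲_i G_i′ for all i ≥ 1.

As j − 1 = k + 2, the truth value is therefore unchanged if we replace H_j′ by G_j′ in all sufficiently late T-blocks. After this replacement, such a T-block consists of #_{j+1} and a run of copies of G_j(e_n). One copy is marked by P, and there are many copies on both sides of it, whether or not a move was made. So (3) follows from Fact 2.6(b).

Suppose that a limit-refuting learner M learns [A] from Π_k-texts. List the positive Π_k-sentences as φ_0, φ_1, …. We construct sets X_0 = A, X_1, … and sequences σ_0, σ_1, …, each sequence properly extending the previous one.

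Given X_i ∈ [A], choose σ_i to consist of sentences true in X_i, to include all true ones among φ_0, …, φ_i, and to make M output an index for X_i. Obtain X_{i+1} by one further move. This move and all later ones are made beyond the bounds given by (3) for φ_0, …, φ_i and for the sentences in σ_i.

The union of the σ_i is a text for the set obtained by making all the moves. On this text M outputs indices for infinitely many different sets, a contradiction. This proves Claim 2.

Starting from ℒ_0 = 𝒪_w, work through the definitions in Claim 1 one quantifier at a time. This gives languages ℒ_0 ⊆ ℒ_1 ⊆ … ⊆ ℒ_h with 𝒪_w^+ ⊆ ℒ_h. Each ℒ_{i+1} adds one relation defined by a formula ∃z ψ, where ψ is a quantifier-free ℒ_i-formula without P. All these languages have the same axiomatizable classes. Hence lev(ℒ_h) ≤ 3 by Theorem 5.2.

For m ≥ 1, a positive Π_m-ℒ_{i+1}-sentence translates into a positive Π_{m+1}-ℒ_i-sentence. Indeed, its matrix becomes a positive combination of existential and universal formulae, whose quantifiers can be pulled out in either order. Consequently

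lev(ℒ_i) ≤ lev(ℒ_{i+1}) + 1.

Let i be least with lev(ℒ_i) ≤ k. By Claim 2 we have i > 0, and so k < lev(ℒ_{i−1}) ≤ lev(ℒ_i) + 1. Thus lev(ℒ_i) = k. ∎

**Remark 5.6.** The last proof finds a language of level k in an explicit finite list, but does not say which entry it is. The languages in the list may also contain relations of arity greater than one. We leave open whether every level k ≥ 4 is attained by the order with a single unary predicate.
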